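# A DIRECT PROOF OF VOLLE'S FORMULA FOR THE SUBDIFFERENTIAL OF A LOWER SEMICONTINUOUS HULL

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two real vector spaces paired by a jointly continuous bilinear form, Volle proved that the graph of the $\epsilon$-subdifferential of the lower semicontinuous hull of any extended real-valued function $h$ is the outer limit of the graphs of $\partial_\alpha h$ as $\alpha\to\epsilon_+$. We give a short proof under the same hypothesis. It keeps an affine minorant fixed and moves the point of approximate contact, and it uses no conjugate function. The same device yields Volle's formula for the hull of an infimal convolution. With the Fenchel–Moreau theorem, one then recovers his form of the Hiriart-Urruty and Phelps rule for two proper lower semicontinuous convex functions whose domains meet.

**Key words:** *approximate subdifferential, lower semicontinuous hull, affine minorant, infimal convolution, outer limit*

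**Mathematics Subject Classification:** *90C25, 90C26, 49J52*

---

## 1 Notation and Basic Facts

Throughout, $X$ and $Y$ are real vector spaces paired by a separated bilinear form $\langle\cdot,\cdot\rangle$. They carry topologies $\tau$ and $\nu$, not necessarily linear, about which we assume only that

$$\langle\cdot,\cdot\rangle:X\times Y\to\mathbb R\ \text{ is }\ \tau\times\nu\text{-continuous}.$$

This is the setting of Volle [5]. We write $\mathcal N_\tau(x)$ and $\mathcal N_\nu(y)$ for the families of open neighbourhoods of $x$ and $y$. A multivalued mapping $X\rightrightarrows Y$ is identified with its graph, and $\operatorname{cl}$ denotes closure in $X\times Y$ for $\tau\times\nu$. For a nondecreasing family $(N_\alpha)_{\alpha>\epsilon}$ of subsets of $X\times Y$, the Kuratowski–Painlevé outer limit is

$$\limsup_{\alpha\to\epsilon_+}N_\alpha=\bigcap_{\alpha>\epsilon}\operatorname{cl}N_\alpha .$$

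Let $h:X\to\overline{\mathbb R}$ and $\epsilon\ge0$. We call $h$ proper if it never takes the value $-\infty$ and $\operatorname{dom}h=\{h<+\infty\}$ is nonempty. The relation $y\in\partial_\epsilon h(x)$ means that $h(x)$ is finite and

$$h(w)\ge h(x)+\langle w-x,y\rangle-\epsilon\qquad\forall w\in X .$$

We put $\partial h=\partial_0h$, $M_\epsilon h=(\partial_\epsilon h)^{-1}$ and $Mh=M_0h$. The graphs $\partial_\alpha h$ grow with $\alpha$, and

$$\partial_\epsilon h=\bigcap_{\alpha>\epsilon}\partial_\alpha h. \tag{1.1}$$

An *affine function of slope $y$* is a function $a=\langle\cdot,y\rangle+r$ with $r\in\mathbb R$. The definition of $\partial_\epsilon h$ has the following familiar reading:

$$y\in\partial_\epsilon h(x)\iff\text{some affine }a\text{ of slope }y\text{ satisfies }\ a\le h\ \text{ and }\ h(x)\le a(x)+\epsilon. \tag{1.2}$$

For $\Rightarrow$, take $a(w)=h(x)+\langle w-x,y\rangle-\epsilon$. For $\Leftarrow$, note that $h(x)$ is finite and $h(w)\ge a(x)+\langle w-x,y\rangle\ge h(x)-\epsilon+\langle w-x,y\rangle$.

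The $\tau$-l.s.c. hull $\overline h\le h$ is the function whose epigraph is the closure of $\operatorname{epi}h$ in $X\times\mathbb R$. An affine function $a$ as above is continuous, so its epigraph is closed and

$$a\le h\iff a\le\overline h. \tag{1.3}$$

## 2 The $\epsilon$-subdifferential of $\overline h$

The main theorem of [5], Theorem 2.2 there, is formula (2.2) below. Its proof in [5], the only one we know in this generality, computes the l.s.c. hull on $X\times Y$ of the function $h(x)+h^*(y)-\langle x,y\rangle$. We need only (1.1)–(1.3) and a standard observation.

**Lemma 2.1.** *If $k:X\to\overline{\mathbb R}$ is $\tau$-l.s.c. and $\alpha\ge0$, then $\partial_\alpha k$ is closed in $X\times Y$.*

*Proof.* If $k$ is not proper, the graph is empty. Otherwise it equals

$$\bigcap_{w\in\operatorname{dom}k}\{(u,v):k(u)+\langle w,v\rangle-\langle u,v\rangle\le k(w)+\alpha\},$$

an intersection of sublevel sets of l.s.c. functions. $\square$

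**Theorem 2.2.** *Let the pairing be $\tau\times\nu$-continuous and let $h:X\to\overline{\mathbb R}$ be arbitrary. For $0\le\epsilon<\alpha$,*

$$\partial_\epsilon\overline h\ \subset\ \operatorname{cl}\partial_\alpha h\ \subset\ \partial_\alpha\overline h. \tag{2.1}$$

*Consequently, for every $\epsilon\ge0$,*

$$\partial_\epsilon\overline h=\limsup_{\alpha\to\epsilon_+}\partial_\alpha h. \tag{2.2}$$

*Proof.* Let $(x,y)\in\partial_\epsilon\overline h$. Take $a$ of slope $y$ with $a\le\overline h\le h$ and $\overline h(x)\le a(x)+\epsilon$. For $U\in\mathcal N_\tau(x)$, the open set

$$\{(u,t)\in U\times\mathbb R:\ t<a(u)+\alpha\}$$

contains $(x,\overline h(x))$, so it meets $\operatorname{epi}h$. Thus $h(u)<a(u)+\alpha$ for some $u\in U$, and $(u,y)\in\partial_\alpha h$ by (1.2). This proves the first inclusion.

If $a\le h$ and $h(u)\le a(u)+\alpha$, both inequalities remain true for $\overline h$, by (1.3) and $\overline h\le h$. Hence $\partial_\alpha h\subset\partial_\alpha\overline h$, and Lemma 2.1 gives the second inclusion.

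Intersecting (2.1) over $\alpha>\epsilon$ and applying (1.1) to $\overline h$ gives (2.2). $\square$

The pointwise forms of the formula ([5], Corollary 2.3 and Remark 2.4) follow at once.

**Corollary 2.3.** *For every $h:X\to\overline{\mathbb R}$, $\epsilon\ge0$ and $x\in X$,*

$$\partial_\epsilon\overline h(x)=\bigcap_{\alpha>\epsilon}\ \bigcap_{U\in\mathcal N_\tau(x)}\nu\text{-cl}\bigcup_{u\in U}\partial_\alpha h(u)=\bigcap_{\alpha>\epsilon}\ \bigcap_{U\in\mathcal N_\tau(x)}\ \bigcup_{u\in U}\partial_\alpha h(u).$$

*Proof.* By the definition of the product topology, any $N\subset X\times Y$ satisfies

$$(\operatorname{cl}N)(x)=\bigcap_{U\in\mathcal N_\tau(x)}\nu\text{-cl}\bigcup_{u\in U}N(u). \tag{2.3}$$

So the first equality is (2.2). The pairing stays continuous when $\nu$ is replaced by the discrete topology, which gives the second. $\square$

**Remark 2.4.** The argument of [5] has four steps:

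1. the description of $\partial_\epsilon h$ through $h^*$;
2. the identity $(\overline h)^*=h^*$;
3. the computation of the hull of $h(x)+h^*(y)-\langle x,y\rangle$, which uses the lower semicontinuity of $h^*$, splits a lower limit in two variables and treats improper conjugates separately;
4. the formula for the sublevel sets of a hull.

Above, (1.2) and (1.3) are the conjugate-free counterparts of the first two steps. The last two are replaced by Lemma 2.1 and the fact that an open set which meets the closure of $\operatorname{epi}h$ meets $\operatorname{epi}h$. No hull is computed on $X\times Y$, and no convention for $\infty-\infty$ is needed. The proof also shows why the result does not depend on $\nu$: in the first inclusion of (2.1) the slope $y$ never moves.

**Remark 2.5.** The individual ingredients are classical. In particular, passing to a nearby point while keeping the slope appears, in conjugate form, in the proof of Lemma 4 of Correa, Hantoute and López [2], for the weak\* hull in the bidual of a proper l.s.c. convex function on a Banach space. For the related recovery of the minimizers of a closed convex hull from approximate minimizers, see [3].

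**Remark 2.6.** Joint continuity enters the proof of Theorem 2.2 only through Lemma 2.1, and it cannot be weakened to separate continuity. Give $X=Y=\ell^2$ the weak topology and let $h=\overline h$ be the indicator function of the closed unit ball. For $x_n=(e_1+e_n)/\sqrt2$, $n\ge2$, we have $(x_n,x_n)\in\partial h$. These pairs converge to $(x,x)$ with $x=e_1/\sqrt2$, whereas $\partial h(x)=\{0\}$. So (2.2) fails for $\epsilon=0$. Much finer examples of nonclosed graphs are given in [1].

## 3 The Hull of an Infimal Convolution

For $f,g:X\to\overline{\mathbb R}$ set

$$(f\Box g)(x)=\inf_{u+z=x}\,(f(u)+g(z)),$$

where $(+\infty)+(-\infty)=+\infty$. The parallel sum of $A,B:X\rightrightarrows Y$ is

$$(A\perp B)(x)=\bigcup_{u+z=x}A(u)\cap B(z),$$

so that $(A\perp B)^{-1}(v)=A^{-1}(v)+B^{-1}(v)$. The next estimate is a variant of Lemma 3.1 of [5], where the first inclusion is obtained from $(f\Box g)^*=f^*+g^*$. Here both inclusions come from (1.2).

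**Lemma 3.1.** *For all $f,g:X\to\overline{\mathbb R}$ and $0\le\epsilon<\alpha$,*

$$\partial_\epsilon(f\Box g)\ \subset\ \partial_\alpha f\perp\partial_\alpha g\ \subset\ \partial_{2\alpha}(f\Box g).$$

*Proof.* Put $h=f\Box g$. Let $y\in\partial_\epsilon h(x)$, with $a$ as in (1.2). Choose $u+z=x$ such that

$$a(x)\le f(u)+g(z)<a(x)+\alpha .$$

Then $f(u)$ and $g(z)$ are finite. The affine function $b(w)=a(w+z)-g(z)$ has slope $y$, and satisfies $b\le f$ and $f(u)<b(u)+\alpha$. Hence $y\in\partial_\alpha f(u)$, and symmetrically $y\in\partial_\alpha g(z)$.

Now let $y\in\partial_\alpha f(u)\cap\partial_\alpha g(z)$. Let $\langle\cdot,y\rangle+r\le f$ and $\langle\cdot,y\rangle+s\le g$ be the minorants given by (1.2). Then $a=\langle\cdot,y\rangle+r+s$ satisfies $a\le h$ and

$$h(u+z)\le f(u)+g(z)\le a(u+z)+2\alpha .$$

So $y\in\partial_{2\alpha}h(u+z)$. $\square$

We can now reprove Theorem 3.2 of [5].

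**Theorem 3.2.** *Let the pairing be $\tau\times\nu$-continuous and let $f,g:X\to\overline{\mathbb R}$ be arbitrary. Then*

$$\partial\,\overline{f\Box g}=\limsup_{\alpha\to0_+}\,(\partial_\alpha f\perp\partial_\alpha g). \tag{3.1}$$

*Equivalently, for all $x\in X$,*

$$\partial\,\overline{f\Box g}\,(x)=\bigcap_{\alpha>0}\ \bigcap_{U\in\mathcal N_\tau(x)}\nu\text{-cl}\bigcup_{u+z\in U}\partial_\alpha f(u)\cap\partial_\alpha g(z), \tag{3.2}$$

*or, for all $y\in Y$,*

$$M\,\overline{f\Box g}\,(y)=\bigcap_{\alpha>0}\ \bigcap_{V\in\mathcal N_\nu(y)}\tau\text{-cl}\bigcup_{v\in V}\big(M_\alpha f(v)+M_\alpha g(v)\big). \tag{3.3}$$

*Proof.* With $h=f\Box g$ and $\alpha>0$, (2.1) and Lemma 3.1 give

$$\partial\overline h\subset\operatorname{cl}\partial_{\alpha/2}h\subset\operatorname{cl}(\partial_\alpha f\perp\partial_\alpha g)\subset\operatorname{cl}\partial_{2\alpha}h\subset\partial_{2\alpha}\overline h .$$

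Intersect over $\alpha>0$ and use (1.1) to get (3.1). Formulas (3.2) and (3.3) restate (3.1) by means of (2.3) and its analogue with $X$ and $Y$ exchanged. $\square$

## 4 The Sum Rule of Hiriart-Urruty and Phelps

For completeness we deduce Corollary 4.1 of [5], by the same route as there. Conjugates, $k^*(y)=\sup_x(\langle x,y\rangle-k(x))$, are used only in this section.

Let $\tau$ be a locally convex topology on $X$ compatible with the pairing, and let $\Gamma_0(Y)$ be the set of proper convex $\sigma(Y,X)$-l.s.c. functions on $Y$. The Fenchel–Moreau theorem (see [6], Section 2.3) says that a proper convex $\tau$-l.s.c. function $k$ on $X$ has a proper conjugate and equals $k^{**}$. The same holds for members of $\Gamma_0(Y)$. For such a $k$,

$$\partial_\alpha k^*=M_\alpha k\qquad\forall\alpha\ge0, \tag{4.1}$$

since each side consists of the pairs $(y,x)$ with $k(x)+k^*(y)\le\langle x,y\rangle+\alpha$.

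**Corollary 4.1.** *Let $\tau$ be locally convex and compatible with the pairing, and let the pairing be $\tau\times\nu$-continuous. Let $\phi,\psi\in\Gamma_0(Y)$ satisfy $\operatorname{dom}\phi\cap\operatorname{dom}\psi\ne\emptyset$. Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be convex with $f^*=\phi$ and $g^*=\psi$. Then, for all $y\in Y$,*

$$\begin{aligned}\partial(\phi+\psi)(y)&=\bigcap_{\alpha>0}\ \bigcap_{V\in\mathcal N_\nu(y)}\tau\text{-cl}\bigcup_{v\in V}\big(M_\alpha f(v)+M_\alpha g(v)\big)\\&=\bigcap_{\alpha>0}\ \bigcap_{V\in\mathcal N_\nu(y)}\tau\text{-cl}\bigcup_{v\in V}\big(\partial_\alpha\phi(v)+\partial_\alpha\psi(v)\big).\end{aligned}$$

*Proof.* The function $k=\overline{f\Box g}$ is convex and $\tau$-l.s.c. By (1.3),

$$k^*=(f\Box g)^*=f^*+g^*=\phi+\psi .$$

This conjugate is proper, so $k$ is proper. Thus $\partial(\phi+\psi)=Mk$ by (4.1), and (3.3) is the first formula. For the second, apply the first with $f=\phi^*$ and $g=\psi^*$, for which (4.1) gives $M_\alpha f=\partial_\alpha\phi$ and $M_\alpha g=\partial_\alpha\psi$. $\square$

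**Remark 4.2.** As noted in [5], taking $\nu$ discrete returns the formula of Hiriart-Urruty and Phelps [4]:

$$\partial(\phi+\psi)(y)=\bigcap_{\alpha>0}\tau\text{-cl}\,\big(\partial_\alpha\phi(y)+\partial_\alpha\psi(y)\big).$$
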